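# A spectral formula for the neural complexity of stable networks of memoryless nonlinear neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neural complexity of Tononi, Sporns and Edelman is meant to link the wiring of a network to the statistics of its activity. The analytical theory of this link has relied on linear gaussian dynamics and on the first terms of an expansion in the coupling. We remove both restrictions for discrete-time networks of memoryless stochastic neurons with bounded output and a smooth, nondegenerate response. For any directed, signed weight matrix that makes the mean dynamics a contraction, we approximate the complexity by an explicit spectral function, with an error bound whose constant does not depend on the size of the network. On an undirected graph the relative error vanishes when the number of 4-cycles is much larger than the sum of the squared degrees. We deduce the limiting complexity of contracting Watts–Strogatz networks of identical unbiased neurons with degree $\ln n\ll d\ll n$. It decreases strictly with rewiring. For excitatory binary neurons with a positive bias on a regular graph, the formula holds at every coupling strength. Its leading term then has a single maximum, which approaches the mean-field critical point as the bias vanishes.

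## I. INTRODUCTION

A recurring task in the statistical physics of networks is to predict, from the graph, the collective behaviour of a process running on it. In the brain, one behaviour of interest is the coexistence of segregation and integration. Tononi, Sporns and Edelman [1] proposed to measure it by the neural complexity, an average of the mutual information between a subsystem and its complement. Simulations suggested that complexity is small for independent and for fully coherent activity, is large in between, and depends strongly on the wiring [1,2].

De Lucia, Bottaccio, Montuori and Pietronero [3] asked for an analytical account of how complexity depends on topology and dynamics. They placed a linear gaussian process on a graph and expanded to fourth order. This singled out the closed walks of length four and the second moment of the degrees. Barnett, Buckley and Bullock [4,5] observed that [3] treats each subsystem in isolation, whereas the definition calls for marginals, and derived corrected low-order expansions. Buzzi and Zambotti [6] studied the measure on general discrete distributions. These works leave open whether the gaussian answer applies to neurons that spike or saturate, and what replaces the expansion when the coupling is not small.

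Covariances in many nonlinear networks are known to follow linear response [7,8]. Entropies are harder, because the entropy of half a network involves correlations of every order. Gaussian determinants do appear in formal resummations of the entropy [9,10]. On the rigorous side, Lacker, Yeung and Zhou [11] bound the relative entropies of subsets of diffusions on general networks, up to constant factors. Exact constants for marginals are known in exchangeable cases such as the Curie–Weiss model [12,13].

Here we obtain the leading term, with its constant, for networks with no symmetry. The neurons are memoryless, as in [3], with bounded output and a smooth, nondegenerate response. When the mean dynamics is a contraction, Theorem 1 gives the mutual information of every bipartition, and the complexity, up to an explicit error. Each neuron enters through its gain, its output variance and its Fisher information. On an undirected graph the relative error in the complexity is governed by the ratio of the two quantities singled out in [3]. Section IV applies the result to small worlds of large degree, and to biased excitatory binary neurons on regular graphs beyond the contracting regime.

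Two ideas are borrowed. Describing a random field through linear conditional expectations goes back to Hammersley [14]. That a weak observation enters only through its Fisher information is familiar from matrix estimation [15].

## II. NONLINEAR DYNAMICS, ENTROPY AND COMPLEXITY

Take $n$ neurons and a real $n\times n$ matrix $W\neq0$. Neuron $i$ has a discrete or continuous state $X_i$, an output $\phi_i(X_i)$, and a probability density $P_i(x|h)>0$ for each input $h\in\mathbb R$. The dynamics is

$$
h(t)=WY(t-1),\qquad X_i(t)\sim P_i(\cdot\,|\,h_i(t)),\qquad Y_i(t)=\phi_i(X_i(t)), \tag{1}
$$

where the $X_i(t)$ are independent given the past. Additive gaussian noise and $\phi_i(x)=x$ give the process of [3]. We assume instead that outputs saturate. Fix $K\ge1$.

**(A1)** $|\phi_i|\le1$, and $\ln P_i(x|h)$ is $C^2$ in $h$ with $|\partial_h^2\ln P_i(x|h)|\le K$.

This covers logistic binary neurons, and units with additive gaussian noise and any bounded transfer function. For fixed $n$ the inputs are bounded, so Doeblin's condition gives a unique stationary law. We work with the stationary process on $t\in\mathbb Z$, and an omitted time means $t=0$.

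Let $X_S$ denote the states of the neurons in $S$. The complexity is

$$
C(X)=\sum_{k=1}^{n-1}\Big[\langle H(X_S)\rangle_{|S|=k}-\frac kn H(X)\Big]
=\frac12\sum_{k=0}^n\big\langle \mathrm{MI}(X_S;X_{S^c})\big\rangle_{|S|=k}.
$$

The second form serves as the definition on general state spaces. Let $\mathbb E_\alpha$ average over sets $S$ that contain each node independently with probability $\alpha$. As in [6], the beta integral gives

$$
\bar C:=\frac{2\,C(X)}{n+1}=\int_0^1\mathbb E_\alpha\,\mathrm{MI}(X_S;X_{S^c})\,d\alpha . \tag{2}
$$

Let $\sigma_i(x,h)=\partial_h\ln P_i(x|h)$ be the score. Under $P_i(\cdot|h)$, let $m_i(h)$ and $v_i(h)$ be the mean and variance of $\phi_i$, and let $J_i(h)$ be the mean of $\sigma_i^2$. A *working point* is a solution of $h^*=Wm(h^*)$. It defines diagonal matrices $M,V,J$ with entries

$$
M_i=m_i'(h_i^*),\qquad V_i=v_i(h_i^*),\qquad J_i=J_i(h_i^*).
$$

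Write $\|\cdot\|$ for the operator norm. We require nondegeneracy and linear stability.

**(A2)** There is a working point with $V_i,J_i\ge1/K$, $\ \|W\|\le K$ and $\sum_{t\ge0}\|(MW)^t\|\le K$.

Some statements also use the following contraction condition.

**(A3)** $\|W\|\,\max_i\sup_h|m_i'(h)|\le1-1/K$.

This is the nonlinear counterpart of the stationarity condition $\lambda_{\max}/n<1$ in [3]. It implies that there is exactly one working point, and it implies the last inequality of (A2).

The linearized dynamics is described by

$$
G_t=W(MW)^{t-1},\qquad \Gamma=\sum_{t\ge1}G_tVG_t^{T},\qquad B=J^{1/2}\Gamma J^{1/2}. \tag{3}
$$

Equivalently, $\Gamma=W(V+M\Gamma M)W^T$. The errors will involve

$$
r_i=\sum_jW_{ij}^2,\qquad r_i'=\sum_jW_{ji}^2,\qquad
Q=\sum_i(r_i^2+r_i'^2),\qquad \Theta=\operatorname{tr}\big[(WW^T)^2\big].
$$

Since $r_i$ and $r_i'$ are the diagonal entries of $WW^T$ and $W^TW$, we have $Q\le2\Theta$. The fluctuations $z=h-h^*$ of the inputs are measured by

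$$
\mathcal E=Q+\sum_i\mathbb E\,\omega(z_i)^2,\qquad \omega(z)=\min(z^2,|z|).
$$

Finally, let $\mathcal D(S)$ be the relative entropy of the law of $X_S$ with respect to $\prod_{i\in S}P_i(\cdot|h_i^*)$. Let $B_S$ be the principal submatrix of $B$ on $S$, and put

$$
F(x)=\int_0^1\ln(1+\alpha x)\,d\alpha-\tfrac12\ln(1+x)=\Big(\frac1x+\frac12\Big)\ln(1+x)-1 .
$$

The integral form shows that $F$ is strictly increasing on $[0,\infty)$, with $F(x)=x^2/12+O(x^3)$. Until Section IV, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $K$.

**Theorem 1.** *Assume (A1) and (A2), and set $\delta=\sqrt{\mathcal E\Theta}+\mathcal E$. For every set $S$,*

$$
\mathcal D(S)=\tfrac12\big[\operatorname{tr}B_S-\ln\det(I+B_S)\big]+O(\delta), \tag{4}
$$

$$
\mathrm{MI}(X_S;X_{S^c})=\frac12\ln\frac{\det(I+B_S)\det(I+B_{S^c})}{\det(I+B)}+O(\delta). \tag{5}
$$

*Moreover,*

$$
\bar C=\operatorname{tr}F(B)+O(\delta),\qquad \operatorname{tr}F(B)\asymp\Theta . \tag{6}
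$$

*If (A3) also holds, then $\mathcal E\lesssim Q$. Hence $\delta\lesssim\sqrt{Q\Theta}$ and*

$$
C(X)=\frac{n+1}{2}\,\operatorname{tr}F(B)\,\Big[1+O\big(\sqrt{Q/\Theta}\,\big)\Big]. \tag{7}
$$

The next section proves the theorem and then expresses it in terms of the graph.

## III. CONNECTION WITH THE SPECTRUM AND THE TOPOLOGY

The proof shows that the best predictor of a neuron's input from the states of other neurons is almost linear. The chain rule then turns predictors into entropies.

Write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_4$ for the Schatten 4-norm, so that $\Theta=\|W\|_4^4$. For a random vector write $\|\xi\|_2=(\mathbb E|\xi|^2)^{1/2}$. Lemma 1 below shows that $M,V,J$ are bounded. From $G_t=W(MW)^{t-1}$ and $G_{t+1}=G_tMW$ we then get

$$
\sum_t\|G_t\|\lesssim1,\qquad \sum_{t,j}(G_t)_{ij}^2\lesssim r_i,\qquad \sum_{t,i}(G_t)_{ij}^2\lesssim r_j' . \tag{8}
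$$

It follows that

$$
\|B\|\lesssim1,\qquad B_{ii}\lesssim r_i,\qquad \|B\|_F^2\asymp\Theta . \tag{9}
$$

For the last relation, the upper bound comes from $\|G_tVG_t^T\|_F\lesssim\|W\|_4^2\|(MW)^{t-1}\|^2$. The lower bound comes from $B\succeq J^{1/2}WVW^TJ^{1/2}$. Treating $|z_i|\le1$ and $|z_i|>1$ separately, and using $r_i,r_i'\le K^2$, we also have

$$
\sum_i(r_i+r_i')\,\mathbb Ez_i^2\lesssim\mathcal E . \tag{10}
$$

### A. One neuron

Drop the index $i$. Write $P_h=P(\cdot|h)$, with expectation $\mathbb E_h$, and $\sigma=\sigma(\cdot,h)$.

**Lemma 1.** *Under (A1), the following hold uniformly in $h$ and $\lambda$.*

*(a) $\mathbb E_he^{\lambda\sigma}\le e^{K\lambda^2/2}$, $\ \mathbb E_h\sigma=0$, and $\mathrm{KL}(P_{h+\lambda}\|P_h)\le K\lambda^2/2$.*

*(b) $m'(h)=\operatorname{Cov}_h(\phi,\sigma)$. The functions $m',v,J$ are bounded and Lipschitz, and*

$$
m(h+\lambda)=m(h)+\lambda m'(h)+O(\omega(\lambda)),\qquad \mathbb E_{h+\lambda}\,\sigma=\lambda J(h)+O(\omega(\lambda)).
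$$

*(c) Let $Z$ be a random variable with $a=\mathbb EZ$ and $R^2=\mathbb E\,\omega(Z)^2<\infty$. The mixture $\bar P=\mathbb EP_{h+Z}$ satisfies*

$$
\mathrm{KL}(\bar P\|P_h)=\tfrac12J(h)a^2+O(|a|R+R^2).
$$

*Proof.* Taylor's formula gives $P_{h+\lambda}=P_he^{\lambda\sigma+\theta}$ with $|\theta|\le K\lambda^2/2$. Integrating gives the first bound in (a), and letting $\lambda\to0$ gives $\mathbb E_h\sigma=0$. Averaging the logarithm, with the two inputs exchanged, gives the last bound.

Thus $\sigma$ is uniformly subgaussian, and for $|\lambda|\le1$,

$$
P_{h+\lambda}/P_h=1+\lambda\sigma+O(\lambda^2)\quad\text{in }L^4(P_h). \tag{11}
$$

Together with $|\sigma(x,h+\lambda)-\sigma(x,h)|\le K|\lambda|$, this proves (b) for $|\lambda|\le1$. For $|\lambda|>1$ every term in the two expansions is $O(|\lambda|)$.

For the lower bound in (c), the variational formula for relative entropy gives

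$$
\mathrm{KL}(\bar P\|P_h)\ge a\,\mathbb E_{\bar P}\sigma-\ln\mathbb E_he^{a\sigma}.
$$

The first term is $Ja^2+O(|a|R)$ by (b). The logarithm is $Ja^2/2+O(|a|\,\omega(a))$ by (a) and Taylor's formula. The convex function equal to $z^2$ on $[-1,1]$ and to $2|z|-1$ elsewhere lies between $\omega$ and $2\omega$. Jensen's inequality therefore gives $\omega(a)\le2R$, and the lower bound follows.

For the upper bound, if $R\ge1/2$ then convexity and (a) give $\mathrm{KL}\le K\,\mathbb EZ^2/2\lesssim R^2$. Suppose $R<1/2$. The event $|Z|>1$ has probability at most $R^2$, and it contributes at most $R^2$ to $\mathbb E|Z|$ and to $\mathbb EZ^2$. Let $\bar P'$ be the mixture conditioned on $|Z|\le1$. By convexity,

$$
\mathrm{KL}(\bar P\|P_h)\le\mathrm{KL}(\bar P'\|P_h)+KR^2/2 .
$$

By (11), $\bar P'/P_h=1+f$ with $f=a\sigma+O(R)$ in $L^4(P_h)$. Now use $(1+f)\ln(1+f)-f\le f^2/2+|f|^3$ and $a^2\le\mathbb EZ^2\le2R$. ∎

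### B. Eliminating the past

Write $\sigma_i(t)=\sigma_i(X_i(t),h_i(t))$ and $y(t)=Y(t)-m(h^*)$, so that $z(t)=Wy(t-1)$. Write $\xi\simeq\xi'$ when $\mathbb E[\xi-\xi'\mid X(0)]=0$.

**Lemma 2.** *Under (A1) and (A2), $z(0)\simeq\Gamma\sigma(0)+e$ with $\|e\|_2\lesssim\sqrt{\mathcal E}$.*

*Proof.* Fix $t\le-1$ and a neuron $j$, and put $u(t)=W^T\sigma(t+1)$. Let $\tilde{\mathbb E}$ be the conditional expectation given all states up to time $0$ except $X_j(t)$. The conditional density of $X_j(t)$ at $x$ is proportional to

$$
P_j(x|h_j(t))\prod_kP_k\Big(X_k(t+1)\,\Big|\,h_k(t+1)+W_{kj}\big(\phi_j(x)-Y_j(t)\big)\Big).
$$

Expand the logarithm of the product around the realized inputs. By (A1), the density is proportional to

$$
P_j(x|h_j(t))\,e^{u\phi_j(x)+\theta(x)},\qquad u=u_j(t),\quad|\theta|\le2Kr_j' .
$$

Let $f$ be $\phi_j$ or $\sigma_j(\cdot,h_j(t))$. We claim that

$$
\tilde{\mathbb E}f=\mathbb E_{h_j(t)}f+u\operatorname{Cov}_{h_j(t)}(f,\phi_j)+O(u^2+r_j'). \tag{12}
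$$

For $|u|\le1$, the density relative to $P_j(\cdot|h_j(t))$ is $1+u(\phi_j-m_j(h_j(t)))+O(u^2+r_j')$ uniformly in $x$, which gives (12). For $|u|>1$ that relative density is at most $e^{2|u|+O(1)}$. By Jensen's inequality and Lemma 1(a),

$$
e^{\pm\tilde{\mathbb E}f}\le\tilde{\mathbb E}e^{\pm f}\le e^{2|u|+O(1)} .
$$

Every term of (12) is then $O(u^2)$, which proves the claim.

Now move the coefficients in (12) to the working point, using Lemma 1(b) and $|u|\min(|z|,1)\le u^2+\omega(z)$. Since $\tilde{\mathbb E}$ conditions on $X(0)$ in particular, we obtain for all $t\le-1$

$$
y(t)\simeq MWy(t-1)+Vu(t)+\varepsilon(t),\qquad
\sigma(t)\simeq MW^T\sigma(t+1)+\varepsilon'(t). \tag{13}
$$

Here $|\varepsilon_j|+|\varepsilon_j'|\lesssim\omega(z_j)+u_j^2+r_j'$. Given the past, the $\sigma_k(t+1)$ are independent and centred, with bounded fourth moments. Hence $\mathbb Eu_j^4\lesssim r_j'^2$, and $\|\varepsilon(t)\|_2+\|\varepsilon'(t)\|_2\lesssim\sqrt{\mathcal E}$.

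Iterating the two relations in (13), the second one first, gives

$$
u(-t)\simeq G_t^T\sigma(0)+\sum_{s=1}^{t-1}G_{t-s}^T\,\varepsilon'(-s)\quad(t\ge1),\qquad
z(0)\simeq\sum_{t\ge1}G_t\big[Vu(-t)+\varepsilon(-t)\big].
$$

Substitute the first formula into the second. The coefficient of $\sigma(0)$ is $\Gamma$, and (8) bounds the remaining terms. ∎

### C. Predicting a neuron from the others

Fix $S$, and number the neurons so that $S=\{1,\dots,|S|\}$. At time $0$ define

$$
\zeta=J^{1/2}z,\qquad w=J^{-1/2}\sigma(0),\qquad x_i=J_i^{-1/2}\sigma_i(X_i,h_i^*),\qquad\chi=w-x+\zeta .
$$

The variable $x_i$ depends only on $X_i$. After rescaling $e$, Lemma 2 reads

$$
\zeta\simeq Bw+e,\qquad\|e\|_2\lesssim\sqrt{\mathcal E}. \tag{14}
$$

Given $h$, the $\chi_j$ are independent. Their conditional means are $O(\omega(z_j))$ by Lemma 1(b), and their conditional variances are $O(z_j^2)$ by (A1).

Take the Cholesky factorization $I+B=LL^T$. Let $\Lambda$ be the diagonal part of $L$, and set $N=I-\Lambda L^{-1}$. Then $N$ is strictly lower triangular, and

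$$
(I-N)(I+B)=\Lambda L^T . \tag{15}
$$

Since $I+B\succeq I$, we have $\|L^{-1}\|\le1$ and $1\le L_{ii}^2\le1+B_{ii}$. We need three bounds:

$$
\|N\|\lesssim1,\qquad\|N\|_F\le\|B\|_F,\qquad\sum_iN_{ij}^2\lesssim r_j . \tag{16}
$$

The first is immediate. For the second, the right side of (15) is upper triangular, so row $i$ of $N$ is $B_{i,<i}(I+B_{<i,<i})^{-1}$. The third follows from (9) and

$$
\sum_{i>j}(L^{-1})_{ij}^2=\big((I+B)^{-1}\big)_{jj}-L_{jj}^{-2}\le1-\frac1{1+B_{jj}}\le B_{jj}.
$$

We compare the optimal predictor $a_i=\mathbb E[\zeta_i\mid X_{<i}]$ with the linear predictor $\ell_i=(Nx)_i$. Both are functions of $X_{<i}$. By (14) and (15),

$$
\zeta-\ell=(I-N)\zeta-Nw+N\chi\;\simeq\;(\Lambda L^T-I)w+(I-N)e+N\chi .
$$

Component $i$ of $(\Lambda L^T-I)w$ involves only those $w_j$ with $j\ge i$. These have mean zero given $h$ and $X_{<i}$, so they disappear when we condition on $X_{<i}$. Splitting $\chi$ into its conditional mean and the rest, and using (16) and (10), we find

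$$
\|N\chi\|_2^2\lesssim\sum_j\mathbb E\,\omega(z_j)^2+\sum_jr_j\,\mathbb Ez_j^2\lesssim\mathcal E .
$$

Conditional expectation is a contraction in each component. Therefore

$$
\|a-\ell\|_2\lesssim\sqrt{\mathcal E}. \tag{17}
$$

### D. From prediction to complexity

Put $U=\sum_{i\in S}\mathbb Ea_i^2$. Since $\mathbb E[\ell_ia_i]=\mathbb E[\ell_i\zeta_i]$, equations (17) and (14) and the Cauchy–Schwarz inequality give

$$
U=\sum_{i\in S}\mathbb E\big[\ell_i(Bw)_i\big]+O\big(\sqrt{\mathcal EU}+\mathcal E\big).
$$

Conditional independence gives $\mathbb E[x_jw_k]=0$ for $j\ne k$. Also $\mathbb E[x_jw_j]=1+O(\mathbb E|z_j|)$, because $|x_j-w_j|\lesssim|z_j|$ and $J_j(\cdot)$ is Lipschitz. So the sum equals $T:=\sum_{i\in S}(NB)_{ii}$, up to an error of order

$$
\sum_{i,j}|N_{ij}B_{ij}|\,\mathbb E|z_j|\le\|N\|_F\Big(\sum_j(B^2)_{jj}\,\mathbb Ez_j^2\Big)^{1/2}\lesssim\sqrt{\Theta\mathcal E}.
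$$

Here we used $(B^2)_{jj}\le\|B\|B_{jj}$, together with (9), (10) and (16). As $|T|\le\|B\|_F^2\lesssim\Theta$, we first obtain $U\lesssim\Theta+\mathcal E$, and then $U=T+O(\delta)$.

The diagonal of (15) says that $(NB)_{ii}=B_{ii}+1-L_{ii}^2$. Moreover $0\le L_{ii}^2-1-\ln L_{ii}^2\le B_{ii}^2/2$, and $\prod_{i\in S}L_{ii}^2=\det(I+B_S)$. Hence

$$
U=\operatorname{tr}B_S-\ln\det(I+B_S)+O(\delta).
$$

Given $X_{<i}$, the law of $X_i$ is the mixture of $P_i(\cdot|h_i^*+z_i)$ over the conditional law of $z_i$. The chain rule, Lemma 1(c) and Cauchy–Schwarz therefore give

$$
\mathcal D(S)=\tfrac12U+O\big(\sqrt{\mathcal EU}+\mathcal E\big).
$$

This proves (4). Equation (5) follows from the identity

$$
\mathrm{MI}(X_S;X_{S^c})=\mathcal D(S\cup S^c)-\mathcal D(S)-\mathcal D(S^c).
$$

It remains to average over $S$. Let $\Pi$ be the coordinate projection on $S$, and put $\Delta=B^{1/2}(\Pi-\alpha I)B^{1/2}$. Then

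$$
\det(I+B_S)=\det(I+\alpha B+\Delta),\qquad \mathbb E_\alpha \Delta=0,\qquad \mathbb E_\alpha\|\Delta\|_F^2=\alpha(1-\alpha)\sum_iB_{ii}^2 .
$$

For $0\le s\le1$ we have $I+\alpha B+s\Delta\succeq I$. The second derivative of its log-determinant in $s$ thus lies in $[-\|\Delta\|_F^2,0]$. Consequently

$$
\big|\mathbb E_\alpha\ln\det(I+B_S)-\ln\det(I+\alpha B)\big|\le\tfrac18\sum_iB_{ii}^2\lesssim Q. \tag{18}
$$

Inserting (5) and (18) into (2) gives $\bar C=\operatorname{tr}F(B)+O(\delta)$. Since $F(x)\asymp x^2$ on bounded intervals, (9) completes the proof of (6).

### E. The size of the fluctuations

Define

$$
\eta(t)=Y(t)-m(h(t)),\qquad z^0(t)=\sum_{s\ge1}G_s\,\eta(t-s).
$$

Ordered by time and then by index, the $\eta_j(t)$ are martingale differences bounded by $2$. Azuma's inequality and (8) give $\mathbb E(z_i^0)^4\lesssim r_i^2$. The two processes obey

$$
z(t+1)=W\big[m(h^*+z(t))-m(h^*)\big]+W\eta(t),\qquad z^0(t+1)=WMz^0(t)+W\eta(t).
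$$

Assume (A3). Subtract the two equations, adding and subtracting $Wm(h^*+z^0(t))$. Stationarity and Lemma 1(b) give

$$
\|z-z^0\|_2\le(1-1/K)\,\|z-z^0\|_2+O(\sqrt Q).
$$

Thus $\|z-z^0\|_2\lesssim\sqrt Q$. Since $\omega$ is 2-Lipschitz, $\omega(z_i)\le(z_i^0)^2+2|z_i-z_i^0|$, and so $\mathcal E\lesssim Q$. With $Q\le2\Theta$, this gives (7) and completes the proof of Theorem 1. ∎

### F. The gaussian estimate of complexity

In practice, complexity is often computed as if the activity were gaussian. Let $\bar C_G$ be the value of (2) for a gaussian vector with the true covariance of $Y$.

**Corollary 1.** *Assume (A1), (A2) and $\bar V_i:=\mathbb E\,v_i(h_i)\ge1/K$ for all $i$. Then $\bar C\ge\bar C_G-O(\delta)$. If $J_iV_i=M_i^2$ for all $i$, as holds for two-state neurons, then $\bar C=\bar C_G+O(\delta)$.*

*Proof.* For a centred random vector $\xi$, define $\psi(\xi)\ge0$ by

$$
\psi(\xi)^2=\operatorname{tr}\operatorname{Cov}\xi-\ln\det(I+\operatorname{Cov}\xi).
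$$

Let $s_j$ be the singular values of the map $c\mapsto c\cdot\xi$ into $L^2$. Then $\psi$ is the Euclidean norm of the numbers $(s_j^2-\ln(1+s_j^2))^{1/2}$, and this function of $s_j$ is $\sqrt2$-Lipschitz. Singular values move, in Euclidean norm, by at most the Frobenius norm of a perturbation [16]. Hence $|\psi(\xi)-\psi(\xi')|\le\sqrt2\,\|\xi-\xi'\|_2$.

We have $\operatorname{Cov}Y=\bar V+\operatorname{Cov}m(h)$. The gaussian mutual information is therefore

$$
\tfrac12\big[\psi(\xi)^2-\psi(\xi_S)^2-\psi(\xi_{S^c})^2\big],\qquad\xi=\bar V^{-1/2}\big(m(h)-\mathbb Em(h)\big).
$$

Compare $\xi$ with

$$
\xi'=V^{-1/2}M\sum_{t\ge1}G_t(V/\bar V)^{1/2}\eta(-t),\qquad \operatorname{Cov}\xi'=B^0:=V^{-1/2}M\Gamma MV^{-1/2}.
$$

Iterating $y_i=M_iz_i+\eta_i+O(\omega(z_i))$ gives $\|m(h)-m(h^*)-Mz^0\|_2\lesssim\sqrt{\mathcal E}$. By (8), the two changes between $\bar V$ and $V$ cost $O\big(\sum_i(r_i+r_i')(\bar V_i-V_i)^2\big)$ in squared norm. This is $O(\mathcal E)$ by (10), because $|\bar V_i-V_i|\lesssim\mathbb E|z_i|$. So $\|\xi-\xi'\|_2\lesssim\sqrt{\mathcal E}$, while $\psi(\xi'_S)\le\|B^0\|_F\lesssim\sqrt\Theta$. Averaging as in (18) gives $\bar C_G=\operatorname{tr}F(B^0)+O(\delta)$.

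The matrices $B$ and $B^0$ have the spectra of $\Gamma^{1/2}J\Gamma^{1/2}$ and $\Gamma^{1/2}M^2V^{-1}\Gamma^{1/2}$. Lemma 1(b) and Cauchy–Schwarz give $M_i^2\le J_iV_i$. Equality holds on a two-point space, where all centred functions are proportional. Since $F$ is increasing, both claims follow from (6). ∎

### G. Closed walks

Let $A$ be the adjacency matrix of an undirected graph, with eigenvalues $\lambda_j$ and degrees $q_i$. Let $\langle q^2\rangle$ be the mean squared degree. As in [3], let $D_k=\operatorname{tr}A^k$ count the closed walks of length $k$. For $W=A/\nu$ with any $\nu>0$,

$$
\frac Q\Theta=\frac{2n\langle q^2\rangle}{D_4},\qquad D_4=8N_\square+\sum_i(2q_i^2-q_i),
$$

where $N_\square$ is the number of 4-cycles.

Take identical neurons, and suppose that all coordinates of $h^*$ are equal. Under (A3) this holds on every regular graph, and on every graph if $m(0)=0$. Let $g,v,J$ be the common values of $M_i,V_i,J_i$. Then $B=vJW^2(I-g^2W^2)^{-1}$. For $0\le y<1$ we also have

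$$
F\Big(\frac y{1-y}\Big)=\Big(\frac12-\frac1y\Big)\ln(1-y)-1=\sum_{k\ge2}\frac{k-1}{2k(k+1)}\,y^k .
$$

Substituting into (7) gives the final expression.

**Corollary 2.** *For identical neurons satisfying (A1)–(A3), with $W=A/\nu$ and a constant working point,*

$$
\bar C=\Big[1+O\Big(\sqrt{n\langle q^2\rangle/D_4}\Big)\Big]\sum_jf(\lambda_j/\nu),\qquad f(\lambda)=F\Big(\frac{vJ\lambda^2}{1-g^2\lambda^2}\Big). \tag{19}
$$

*If $vJ=g^2$, in particular for two-state neurons, then*

$$
\sum_jf(\lambda_j/\nu)=\sum_{k\ge2}\frac{k-1}{2k(k+1)}\Big(\frac g\nu\Big)^{2k}D_{2k}. \tag{20}
$$

With the normalization $\nu=n$ of [3], we have $Q\le2/n$ and $\Theta\le1$. The absolute error in (19) is then $O(n^{-1/2})$ for every graph.

## IV. RESULTS FOR SMALL WORLDS AND REGULAR GRAPHS

We first vary the topology, in the small-world model [17] that was examined numerically in [3]. Start from a ring in which each node is joined to its $d/2$ nearest neighbours on each side and owns the links to its right. Inspect the links in a fixed order. With probability $p$, independently, move the end that is not the owner to a uniformly chosen node, avoiding self-links and double links.

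**Theorem 2.** *Take identical neurons satisfying (A1), with $m(0)=0$, $v(0)J(0)>0$ and $\sup|m'|<1$. Put $W=A/d$ on the small-world graph with rewiring probability $p_n\to p\in[0,1]$. If $d/\ln n\to\infty$ and $d/n\to0$, then in probability*

$$
\frac{d}{n^2}\,C(X)\longrightarrow\frac1\pi\int_0^\infty f\Big((1-p)\frac{\sin\theta}\theta\Big)\,d\theta ,
$$

*with $f$ as in (19) at $h^*=0$. The limit decreases strictly in $p$ and vanishes at $p=1$.*

*Proof.* While all degrees are at most $2d$, an inspection sends its link to a given node with conditional probability at most $p_n/(n-1-2d)$. Until then, the number of links that a node receives is dominated by a binomial variable of mean $(1+o(1))p_nd/2$. The node also keeps its own $d/2$ links, and a binomial number of the others, of mean $(1-p_n)d/2$.

Chernoff's bound and a union bound give an event $\mathcal G$, of probability $1-o(1)$, on which no degree ever exceeds $2d$ and all final degrees are at most $(1+o(1))d$. On $\mathcal G$ we have $\|W\|\le1+o(1)$, so (A2) and (A3) hold for a fixed $K$ and large $n$. Also $Q=O(n/d^2)$ and $\Theta=O(n/d)$. Theorem 1 gives

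$$
\bar C=\operatorname{tr}f(W)+O(nd^{-3/2}).
$$

Write $A=(1-p_n)A_0+A_1+A_2$. Here $A_0$ is the ring, $A_1$ is the centred matrix of retained links, and $A_2$ consists of the moved links. The entries of $A_1$ above the diagonal are independent, so $\mathbb E\operatorname{tr}A_1^4\le2nd^2$.

A given link of $A_2$ can arise from only $d$ inspections, and distinct links arise from distinct inspections. So the probability that $\mathcal G$ holds and $A_2$ contains a given 4-cycle is $O((d/n)^4)$. Hence $\mathbb E[\operatorname{tr}A_2^4;\mathcal G]=O(nd^2+d^4)$. With $W_0=(1-p_n)A_0/d$, it follows that $\|W-W_0\|_4^4=o(n/d)$ in probability.

On the relevant interval, $|f'(\lambda)|=O(|\lambda|^3)$. Differentiate along the segment from $W_0$ to $W$ and use Hölder's inequality for Schatten norms. Since $\|W_0\|_4^4\le n/d$, this gives

$$
|\operatorname{tr}f(W)-\operatorname{tr}f(W_0)|=O\big((\|W\|_4+\|W_0\|_4)^3\,\|W-W_0\|_4\big)=o(n/d).
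$$

The eigenvalues of $A_0/d$ are

$$
\frac1d\Big[\frac{\sin((d+1)\pi k/n)}{\sin(\pi k/n)}-1\Big],\qquad-\frac n2<k\le\frac n2 .
$$

As functions of $\theta=\pi dk/n$, they converge locally uniformly to $\sin\theta/\theta$ and are bounded in modulus by $\min(1,\pi/|\theta|)$. The spacing $\pi d/n$ tends to zero. Dominated convergence and $C=(n+1)\bar C/2$ give the limit. It is strictly decreasing in $p$ because $f$ increases strictly with $|\lambda|$. ∎

We now vary the dynamics. A linear network has no stationary state beyond its instability, so it cannot describe the coherent phase. Binary neurons can. Take

$$
x\in\{-1,1\},\qquad\phi(x)=x,\qquad P(x|h)\propto e^{x(\beta h+b)},\qquad\beta,b>0 . \tag{21}
$$

Let $\mu$ be the positive solution of $\mu=\tanh(\beta\mu+b)$, and put $g=\beta(1-\mu^2)$.

**Theorem 3.** *For the neurons (21) on any $d$-regular graph, with $W=A/d$,*

$$
\bar C=\Big[1+O\Big(\sqrt{nd^2/D_4}\Big)\Big]\sum_{k\ge2}\frac{k-1}{2k(k+1)}\Big(\frac gd\Big)^{2k}D_{2k},
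$$

*where the constant depends only on $\beta$ and $b$. For fixed $b$, the series tends to zero as $\beta\to0$ and as $\beta\to\infty$. It increases strictly up to a value $\beta_b$ and decreases strictly afterwards. This value does not depend on the graph, and $\beta_b\to1$ as $b\to0$.*

*Proof.* Parametrize by $y=\beta\mu+b\in(b,\infty)$. Then

$$
\beta=\frac{y-b}{\tanh y},\qquad g=\frac{2(y-b)}{\sinh2y}<1,
$$

and $\beta$ increases from $0$ to $\infty$ with $y$. The gain $g$ vanishes at both ends. It increases exactly when $y-\frac12\tanh2y<b$. The left side is strictly increasing, so there is one turning point $y_b$, and $y_b\to0$ as $b\to0$. At that point $\beta_b=1/(1+\tanh^2y_b)$. Since the series increases with $g$, the assertions about it follow.

Conditions (A1) and (A2) hold at $h_i^*=\mu$, with $K$ depending on $\beta$ and $b$. By (6) and the computation leading to (20), it remains to show $\mathcal E=O(Q)$, where $Q=2n/d^2$.

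The chain is reversible. The pair $(X(-1),X(0))=(x,x')$ has a law proportional to $\exp(\beta x^TWx'+b\sum_ix_i+b\sum_ix_i')$, an Ising ferromagnet on $2n$ spins [18]. For a ferromagnet with spins $s_u$ and fields $b_u\ge0$, the Griffiths and GHS inequalities [19] state that

$$
\mathbb Es_u\ge0,\qquad\operatorname{Cov}(s_u,s_v)\ge0,\qquad\frac{\partial^2\,\mathbb Es_u}{\partial b_v\,\partial b_w}\le0 .
$$

Concavity along the ray from zero field gives $\sum_vb_v\operatorname{Cov}(s_u,s_v)\le\mathbb Es_u\le1$. So the covariance matrix has norm at most $2/b$ whenever all fields are at least $b/2$.

Tilting the law by $e^{\lambda h_i}$ changes $d$ of the fields by $\lambda/d$. For $|\lambda|\le bd/2$, the tilted variance of $h_i$ is therefore at most $2/(bd)$, and

$$
\mathbb Ee^{\lambda(h_i-\mathbb Eh_i)}\le e^{\lambda^2/(bd)}.
$$

Taking $\lambda=\pm b\sqrt d/2$ gives $\mathbb E(h_i-\mathbb Eh_i)^4=O(d^{-2})$.

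The means $a_i=\mathbb EX_i\in[0,1]$ thus satisfy $a_i=\tanh(\beta(Wa)_i+b)+O(1/d)$. Put $\tau(a)=\tanh(\beta a+b)-a$. Then $\tau(\min_ia_i)\le O(1/d)$ and $\tau(\max_ia_i)\ge-O(1/d)$. The function $\tau$ is concave on $[0,1]$, with $\tau(0)=\tanh b$ and $\tau(\mu)=0$. It therefore lies above the line $(1-a/\mu)\tanh b$ on $[0,\mu]$ and below it on $[\mu,1]$. Hence $a_i=\mu+O(1/d)$ for all $i$. It follows that $\mathbb Ez_i^4=O(d^{-2})$, and so $\mathcal E=O(Q)$. ∎

## V. DISCUSSION

For the networks treated here, the results answer the question of [3] to leading order whenever $Q\ll\Theta$. The dynamics enters through three numbers per neuron, and the topology enters through the spectrum of $B$. For identical two-state neurons at a common working point on an undirected graph, this reduces to the closed-walk series (20). The second moment of the degrees controls the error of that formula. Evaluating $\operatorname{tr}F(B)$ takes one Lyapunov equation and one diagonalization, in place of $2^n$ non-gaussian entropies.

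The two applications separate two meanings of "between order and disorder". Under the hypotheses of Theorem 2, randomizing the wiring produces no intermediate maximum at leading order. Under those of Theorem 3, increasing the coupling produces exactly one.

Some condition like $Q\ll\Theta$ is needed for the spectral formula. On a perfect matching, where $Q=2\Theta$, the simultaneous states are independent, so $C(X)=0$ although $\operatorname{tr}F(B)\asymp\Theta$. The error bound is likewise not small for graphs of bounded degree, or for independent centred weights of variance $1/n$. The constants deteriorate near an instability, so the critical point $b=0$, $\beta=1$ itself is not covered. Neurons with internal memory, such as a refractory state, also lie outside the present proof.
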